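# An $O((\log\log R)^2)$-Approximation for Joint School Bus Routing and Scheduling in Any Symmetric Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problem of designing bus routes, choosing school start times and assigning routes to buses so that the fleet is as small as possible. Transition times may come from any symmetric metric, and each school may start at any time in a common horizon. We give a deterministic polynomial-time algorithm with approximation ratio $O((\log\log R_{max})^2)$, where $R_{max}$ is the largest number of routes at one school in an optimal solution. Routes may be given, or designed under a bus capacity and a ride-time limit that is at least twice every direct ride. No constraint is violated. The main tool is a synchronization theorem, which turns paths that visit each school at unrelated times into a schedule in which the buses of each school arrive together.

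## 1. Introduction

A school district saves buses by letting one vehicle serve several schools in a morning. The saving depends on three linked decisions: which routes are operated, when each school starts, and which routes share a bus. It also depends on geography, because a bus must drive empty from one school to the first stop of its next route.

**Problem 1 (Joint school bus routing and scheduling).** *Each school has a location, an arrival window length, and either a set of routes or a set of students. Design the routes that are not given, choose school start times and route arrival times, and assign routes to buses. Each route must arrive within its school's window, and each bus must have time to travel between consecutive routes. Minimize the number of buses.*

When all routes are given, this is the school bus scheduling problem (SBSP), which is NP-hard. Zeng, Chopra and Smilowitz [23] round a time-indexed linear program for the SBSP and prove an additive error bound. Their analysis needs transition times that are constant, or that split into an outbound and an inbound term. For other transition times they give a regression-based heuristic and ask whether transitions can be handled better. They also propose joint route design and scheduling as future work. We address both questions through worst-case guarantees.

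The difficulty is that the buses of one school must be there at about the same time. A simple remedy is to group schools by size in powers of two and let a team of $2^k$ buses travel together among the schools of size $2^k$. This gives a logarithmic ratio, because each size class pays separately for travel. To do better, a team must split up, serve smaller schools, and meet again on time.

Our contributions are as follows.

1. We give an $O((\log\log R_{max})^2)$-approximation for Problem 1 (Theorem 1). Apart from $R_{max}$, the ratio depends on no parameter of the instance. We assume symmetric metric travel times, start times that are unrestricted within the horizon, and ride limits of at least twice the direct ride. To our knowledge, no guarantee of this kind has been published for general metrics, even with given routes.

2. We bound the cost of synchronization in every metric (Theorem 2). In particular, forcing all routes of a school to arrive at one instant needs only $O((\log\log R_{max})^2)$ times as many buses as merely assigning them to different buses (Corollary 1).

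3. We show that, within this guarantee, each school can design its routes with no information about the other schools (Proposition 2).

Section 2 reviews related work. Section 3 states the model and the two theorems. Section 4 proves the synchronization theorem, and Section 5 applies it to Problem 1. Section 6 discusses limitations and open questions.

## 2. Literature Review

### 2.1 School Bus Routing and Scheduling

Fügenschuh [11] solves the SBSP by integer programming. Spada et al. [22] and Bertsimas et al. [4] develop computational methods that combine routing with scheduling.

The closest work is [23]. For constant transition times and $T$ periods, it finds a schedule with
$$OPT+O\big(\sqrt{R_{max}\,OPT\log T}+R_{max}\log T\big)$$
buses. Its first arXiv version also gives a 3-approximation when, in addition, all windows have length zero. Both results use the fact that the fleet size equals the peak number of active routes. This fails for general transition times.

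Approximation algorithms for route design are known for a single school with one route per bus. See Friggstad and Swamy [10] and the recent 5-approximation of Zhao and Xiao [24], which bound each student's excess ride time. Start times play no role in that model.

### 2.2 Synchronized Routing and Network Design

Covering a metric by few paths of bounded length admits a constant ratio [1]. That problem corresponds to one bus per school. Drexl [8] surveys models and methods for routing with simultaneous visits. Aziz et al. [2] approximate the assignment of robot teams to tasks when each robot performs at most one task.

Without simultaneity, our problem is close to survivable network design. The size-class method above is the analogue of the tree heuristic of Goemans and Bertsimas [12], whose ratio is logarithmic in the largest requirement. Jain's 2-approximation [15] removes that loss for network design, but it does not coordinate times.

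We use several known ideas. Lemma 2 is the argument behind Bird's allocation of spanning tree costs [5]. The distribution on chains in Proposition 1 comes from an Eisenberg–Gale program [9], as in entropy splitting [6]. The splitting step of Algorithm 1 is in the spirit of Riesz's rising sun lemma. Route design uses tour partitioning [14, 17].

## 3. A Path Relaxation for School Bus Scheduling

### 3.1 Preliminaries

Empty buses travel according to a function $\mathrm{dist}$ that is symmetric and satisfies the triangle inequality. Each school $s\in\mathcal S$ has a window length $l_s\ge0$ and is of one of two kinds.

* **Given routes.** The school has a nonempty set of routes. Route $i$ has a first stop $g_i$ and a length $r_i>0$ with $r_i\ge \mathrm{dist}(g_i,s)$.

* **Routes to be designed.** The school has a nonempty list $\mathcal P_s$ of students, who may share stops, and a ride limit $D_s\in(0,\infty]$. Ride times $d_s$ on $\mathcal P_s\cup\{s\}$ are symmetric and satisfy the triangle inequality. For every student $p$, we assume $d_s(p,s)\ge\mathrm{dist}(p,s)$ and $0<d_s(p,s)\le D_s/2$. A route is a sequence of at most $Q$ students followed by $s$. Its first student is $g_i$, and its length $r_i$ under $d_s$ must be at most $D_s$. Every student must be on a route.

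A solution chooses start times $t_s\in[0,T]$ and, for each route $i$ of school $s$, an arrival time $e_i\in[\max\{0,t_s-l_s\},t_s]$. A bus may operate route $j$ after route $i$ of school $s$ if
$$e_j-r_j\ \ge\ e_i+\mathrm{dist}(s,g_j). \tag{1}$$

As in [23], the first route of a bus may begin before time 0. With integer data, rounding all times down preserves feasibility, so the model covers integer time as well.

Let $OPT$ be the minimum number of buses. Let $R_{max}$ be the largest number of routes at one school in an optimal solution. Throughout, $\log\log R$ is read as 1 when $R\le4$.

**Theorem 1 (Approximation Ratio).** *Under the assumptions of this subsection, a deterministic polynomial-time algorithm finds a feasible solution to Problem 1 with $O((\log\log R_{max})^2)\cdot OPT$ buses.*

### 3.2 Job Systems and Covers

We isolate the synchronization requirement in a simpler model.

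**Definition 1 (Job system).** A job system has a finite set $S$ of *sites*, a *root* $o$, and a metric $d$ on $S\cup\{o\}$. We require $d(o,v)=1$ and $0<d(u,v)\le1$ for distinct sites $u,v$. Site $v$ has a list of $R_v$ jobs, where $R_v$ is a power of two. Job $j$ has length $a_j\ge0$.

A *schedule* gives each site $v$ a time $t_v$ at which all its jobs start, and it assigns the jobs to buses. If a bus performs job $j$ at $u$ and its next job is at $v$, then $u\ne v$ and
$$t_v-t_u\ge a_j+d(u,v).$$
By the triangle inequality, a bus can always skip jobs.

A schedule with all job lengths replaced by zero is called a *gathering*. The *span* of a bus is the time between its first and last job starts. The *cost* of a schedule is the sum over buses of $1+\text{span}$.

**Lemma 1 (Folding).** *A schedule of cost $c$ can be converted to a schedule with at most $2c$ buses and all times in $[0,1/2)$.*

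**Proof.** Cut time into periods of length $1/2$. Replace each bus by one bus for every period in which it starts a job, and reduce all times modulo $1/2$. A bus of span $\sigma$ becomes at most $2\sigma+2$ buses. $\square$

A *cover* is a family of paths starting at $o$ such that each site $v$ lies on exactly $R_v$ of them. A cover places no condition on when the paths visit a site.

**Theorem 2 (Synchronization).** *Consider a job system with total job length $A$ and $R=\max_vR_v$, together with a cover of total length $\Lambda$. In deterministic polynomial time, one can find a schedule with all times in $[0,1/2)$ that uses*
$$O\big((\log\log R)^2\Lambda+A\big)$$
*buses.*

## 4. Synchronization Algorithm

We first show that job lengths can be added to any gathering at linear cost. We then build a gathering from a cover. Teams of buses travel to selected sites, called centers, and spread out along pieces of the cover. The time at which a bus reaches a site depends only on a modified distance from the center, so buses on different paths meet there. Sites that are not served in this way are reached by round trips, which we treat as jobs.

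### 4.1 Adding Job Lengths

**Proposition 1.** *Suppose a set $U$ of sites has a gathering with $m$ buses and times in $[0,1]$. Give each $v\in U$ at most $R_v$ jobs, with total length $A$ over all sites. In polynomial time, one can schedule these jobs with at most $m+36A$ buses and times in $[0,13]$.*

**Proof.** Let $t$ be the times of the gathering. Write $u\prec v$ if $u\neq v$ and $t_v-t_u\ge d(u,v)$. This is a partial order, and each bus follows a chain. Let $w_v$ be the total job length at $v$.

We accept the sites with $w_v>0$ in rounds $i=0,1,\dots$. In round $i$, let $W$ be the set of those not yet accepted, and put
$$B=\sum_{v\in W}w_v,\qquad \mu=2^{-i}A.$$
We maintain $B\le4^{-i}A$.

*A distribution on chains.* We find a probability distribution $\phi$ on chains of $W$ whose marginals $f_v=\sum_{\Gamma\ni v}\phi_\Gamma$ satisfy
$$\sum_{v\in\Gamma}w_v/f_v\le3B\qquad\text{for every chain }\Gamma\subseteq W. \tag{2}$$
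Let $n=|W|$. Take $\phi$ to be the average of a distribution $\psi$ and the uniform distribution on singletons. If $\psi_v$ denotes the marginal of $\psi$, then $2f_v=\psi_v+1/n$. Start with $\psi$ on any one chain.

A longest-path computation finds a chain $\Gamma$ that violates (2), if there is one. Move $\psi$ toward the point mass on $\Gamma$. Along this segment, $\sum_vw_v\ln f_v$ has initial derivative
$$\sum_v\frac{w_v(\mathbf 1_{v\in\Gamma}-\psi_v)}{2f_v}>\frac B2$$
and second derivative at least $-Bn^2$. A step of size $1/(2n^2)$ therefore gains at least $B/(8n^2)$. The function ranges over an interval of length $B\ln(2n)$, so (2) holds after $O(n^2\log(2n))$ steps.

*Accepting sites.* Put $x_v=w_v/(\mu f_v)$. On a chain $\Gamma$, let $\tau_v=\sum_{u\in\Gamma,\,u\preceq v}x_u$, and define
$$Y_\Gamma(v)=\sum_{u\in\Gamma,\ u\prec v}\frac{\#\{\text{jobs }j\text{ at }u:\ a_j>\tau_v-\tau_u\}}{f_u}.$$
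For a fixed job $j$ at $u$, the sites $v$ that count $j$ form an initial run after $u$. Their values $x_v$ sum to at most $a_j$. Hence $\sum_{v\in\Gamma}x_vY_\Gamma(v)\le\sum_{u\in\Gamma}w_u/f_u$. Averaging over $\phi$ gives
$$\sum_{v\in W}x_v\sum_{\Gamma\ni v}\phi_\Gamma Y_\Gamma(v)\le B. \tag{3}$$

Call $\Gamma\ni v$ *good for $v$* if $Y_\Gamma(v)\le8\mu$. Accept $v$ if its good chains have probability at least $f_v/2$. A rejected site contributes at least $4w_v$ to (3), so the rejected weight is at most $B/4$. This preserves the invariant and shows that there are at most $|U|$ rounds.

*New times.* Let $\sigma_v$ be the sum of $x_v$ over the rounds in which $v\in W$. By (2), every chain has $\sigma$-weight at most $\sum_i3\cdot2^{-i}=6$. Define
$$\pi_v=\sigma_v+2\max\Big\{\sum_{u\in\Gamma}\sigma_u:\ \Gamma\text{ is a chain, possibly empty, with all elements}\prec v\Big\}.$$
Then $0\le\pi_v\le12$, and $u\prec v$ implies $\pi_v-\pi_u\ge\sigma_u+\sigma_v$. Start the jobs of $v$ at time $t_v+\pi_v$.

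Say that job $j$ at $u$ precedes the jobs at $v$ if $u\prec v$ and $\pi_v-\pi_u\ge a_j$. This is a partial order on jobs, and one bus can perform any chain of it. The original $m$ buses can perform all jobs $j$ with $a_j\le\sigma_v$, where $v$ is the site of $j$. Call the other jobs *long*.

*Counting the extra buses.* Take an antichain of long jobs at sites accepted in round $i$, and fix a chain $\Gamma$ of that round. Consider the jobs of the antichain at sites for which $\Gamma$ is good. Give such a job at $u$ weight $1/f_u$, and let $v$ be the last of their sites on $\Gamma$.

Each of these jobs at an earlier site $u$ has $a_j>\pi_v-\pi_u\ge\tau_v-\tau_u$. Together they weigh at most $Y_\Gamma(v)\le8\mu$. Site $v$ has at most $w_v/x_v=\mu f_v$ long jobs, and these weigh at most $\mu$. The total weight is therefore at most $9\mu$.

When we average over $\phi$, every job of the antichain receives weight at least $1/2$. So the antichain has at most $18\mu$ jobs. Summing over rounds, every antichain of long jobs has size at most $36A$. By Dilworth's theorem [7], at most $36A$ chains cover the long jobs, and bipartite matching finds them. $\square$

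### 4.2 Levels and Prim Orders

Let $K=\max\{2,1+\log_2R\}$ and $L=\lceil\log_2K\rceil$. The *level* of $v$ is $k(v)=\log_2R_v$, and its *block* is $\lfloor k(v)/L\rfloor$. The root has infinite level and a block of its own.

We gather the sites in even blocks and those in odd blocks separately. In each case we shortcut the cover past the other sites. We may therefore assume:
$$\text{the levels of sites in different blocks differ by more than }L. \tag{4}$$

**Lemma 2.** *Let $y_0,\dots,y_q$ be distinct points. Suppose $0\le\alpha_i\le d(y_a,y_b)$ whenever $a<i\le b$. Then every walk through all the points has length at least $\sum_{i=1}^q\alpha_i$.*

**Proof.** Fix $z\ge0$, and suppose that $N$ of the $\alpha_i$ exceed $z$. Their indices cut the sequence into $N+1$ groups at mutual distance more than $z$. After shortcutting other points, the walk has at least $N$ edges longer than $z$. Integrate over $z$. $\square$

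List the root first and then the sites by decreasing level. Within a level, use Prim's rule: the next site is one that is closest to the points already listed. Call this the *priority order*. Let $\delta_v$ be the length of the *Prim edge* from $v$ to its nearest predecessor. Lemma 2 gives the following property.

**(P)** If the sites of $Y$ have a common level and $z$ precedes all of them, then every walk through $Y\cup\{z\}$ has length at least $\sum_{v\in Y}\delta_v$.

Applying (P) to each level on each path of the cover, with $z=o$, yields
$$\sum_vR_v\delta_v\le K\Lambda. \tag{5}$$

### 4.3 Decomposing the Cover

A *visit* is an occurrence of a site on a path of the cover. An *arm* is a subpath $x_0,\dots,x_q$, read in either direction, whose *head* $x_0$ comes first among its points in the priority order. When an arm is created, each of its other visits is declared *paid* if its site is in the block of the head, and *open* otherwise.

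---

**Algorithm 1 (Decomposition of the Cover)**

Initially each path is an arm with head $o$. For $k=K-1,\dots,0$, run *phase $k$*:

**Step 1 (centers).** A site of level $k$ is a *candidate* if more than half of its visits are open. Let $Z$ consist of $o$, the sites in blocks above that of level $k$, and all centers chosen so far. While a candidate exists:

* Choose a candidate $u$ closest to $Z$ as a new *center*. Put $\rho_u=d(u,Z)$ and $B_u=\{v:d(u,v)\le\rho_u/4\}$, and then add $u$ to $Z$.
* For each open visit of $u$, say $x_j$ on the arm $x_0,\dots,x_q$, take the longest run $x_j,x_{j-1},\dots,x_i$ inside $B_u$. This run is a *spoke* of $u$ and of that arm. Its visits cease to be open.

**Step 2 (heights).** For each center $u$ of this phase, take the complete graph with lengths $d$. For every center $w$ chosen after $u$ in this phase, give length zero to all edges with both ends in $B_w$. Let $h_u(v)$ be the resulting shortest-path distance from $u$ to $v$.

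**Step 3 (splitting).** Split each spoke $y_0=u,y_1,\dots,y_p$ of this phase recursively, starting from the index interval $[0,p]$. In the current interval, let $y_a$ be first in the priority order. Let $b\ge a$ be the largest index in the interval, and $c\le a$ the smallest, such that
$$d(y_a,y_b)\ge4\big(h_u(y_b)-h_u(y_a)\big),\qquad d(y_c,y_a)\ge4\big(h_u(y_a)-h_u(y_c)\big). \tag{6}$$
The choice $b=c=a$ satisfies (6), so these indices exist. Create the arms $y_a,\dots,y_b$ and $y_a,\dots,y_c$, both with head $y_a$. Recurse on the parts of the interval before $c$ and after $b$.

---

**Lemma 3.**

(a) *The spokes of an arm are disjoint, and they contain neither its head nor its paid visits.*

(b) *At the end of phase $k$, at least half of the visits of each level-$k$ site are heads or paid. These labels never change.*

**Proof.** (a) When $u$ is chosen, $B_u$ contains no point of the current $Z$. If $u$ has an open visit on an arm, then the head and paid visits of that arm are in a higher block, so they belong to $Z$. All spokes of the arm run from their centers toward the head. A new spoke could therefore enter an earlier one only through that spoke's center, which also belongs to $Z$.

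(b) After Step 1, at least half of the visits of a level-$k$ site are heads, paid, or in spokes of phase $k$. These spokes contain no site of a higher block. In Step 3, a level-$k$ visit thus either becomes a head or receives a head in its own block. The labels are permanent by (a). $\square$

No visit becomes open during Step 1. So when a center is chosen, all later centers of the same phase are candidates. Lemma 2 then gives a second property.

**(C)** If $Y$ is a set of centers chosen after $u$ in the same phase, then every walk through $Y\cup\{u\}$ has length at least $\sum_{w\in Y}\rho_w$.

**Lemma 4.** *For every center $u$, the function $h_u$ is 1-Lipschitz and satisfies $d(u,v)/2\le h_u(v)\le d(u,v)$. If Step 3 makes $x$ and $y$ heads on one spoke of $u$, with $x$ before $y$ along the spoke, then*
$$0<d(x,y)<4\big(h_u(y)-h_u(x)\big). \tag{7}$$

**Proof.** The Lipschitz property and the upper bound are immediate.

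For the lower bound, take a shortest path defining $h_u(v)$ that uses at most one zero edge from each ball. Let $w_1,\dots,w_q$ be the centers of these balls, in order. Let $\ell$ be the length of the walk $u,w_1,\dots,w_q,v$. By the triangle inequality and (C),
$$\ell\le h_u(v)+\tfrac12\sum_i\rho_{w_i}\le h_u(v)+\ell/2.$$
Hence $d(u,v)\le\ell\le2h_u(v)$.

By the triangle inequality, it suffices to prove (7) for consecutive heads. Consider the last interval of the recursion that contains both. The head chosen there is $x$ or $y$, because no head lies between them. The other one lies outside $[c,b]$, so it violates the corresponding inequality in (6). $\square$

The next lemma bounds the total size of the decomposition, however deeply arms and spokes are nested. The *chord* of a subpath is the distance between its ends. For an arm $J$, let $p(J)$ be its length after each of its spokes is replaced by the direct edge between the ends of that spoke. For a spoke $I$ of $u$, write $\rho(I)=\rho_u$.

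**Lemma 5.** *Summing over all arms, spokes and centers ever created,*
$$\sum_Jp(J)\le4\Lambda,\qquad\sum_I\rho(I)\le16\Lambda,\qquad\sum_uR_u\rho_u\le32\Lambda.$$

**Proof.** An edge of an arm is *free* if it lies in no spoke of that arm. An edge of a spoke is *cut* if it lies in no arm created from that spoke. By Lemma 3(a), every edge of the cover ends up free or cut exactly once. Let $E$ and $X$ be the total lengths of the free and cut edges, so that $E+X=\Lambda$. Let $H$ be the sum of the chords of all spokes. Then $\sum_Jp(J)=E+H$.

Consider a spoke $y_0=u,\dots,y_p$. Let $x$ be the length of its cut edges, and let $C$ be the sum of the chords of the arms created from it. Summing the changes of $h_u$ along the spoke and using (6) gives $h_u(y_p)\le C/4+x$. By Lemma 4, the chord of the spoke is at most $C/2+2x$.

The chord of an arm $J$ is at most $p(J)$. Summing over spokes gives
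$$H\le\tfrac12(E+H)+2X.$$
Thus $H\le E+4X$ and $E+H\le4\Lambda$.

Each spoke $I$ is followed on its arm by an edge that leaves $B_u$. This edge is free, and different spokes give different edges. Its length plus the chord of $I$ exceeds $\rho(I)/4$. Hence $\sum_I\rho(I)\le4(E+H)\le16\Lambda$. The last bound follows because a center $u$ has more than $R_u/2$ spokes. $\square$

For each site $v$, let $c_v$ be the smaller of $\delta_v$ and the distance from $v$ to the nearest center of level at least $k(v)$. If $v$ is not a center, its *parent* is a predecessor or such a center that attains this minimum. The level of the parent is at least $k(v)$.

Consider a visit of $v$ that becomes a head in a phase $k\ge k(v)$, on a spoke of $u$. Call it *shadowed* if $v\in B_w$ for a center $w$ chosen after $u$ in phase $k$, and *clear* otherwise. Let $n_k(v)$ be the number of clear visits of $v$ from phase $k$, with $n_k(v)=0$ for $k<k(v)$.

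All $n_k(v)$ clear visits belong to spokes of a single center, namely the last center of phase $k$ whose ball contains $v$. Call $v$ *reachable* if $\sum_kn_k(v)>R_v/4$.

**Lemma 6.** $\displaystyle\sum_{v\text{ not reachable}}R_vc_v\le(16L+32)\Lambda.$

**Proof.** By Lemma 3(b), a site that is not reachable has at least $R_v/4$ paid or shadowed visits. Charge $c_v$ to each of them. It suffices to bound the total charge by $(4L+8)\Lambda$.

The paid visits of an arm $J$ have at most $L$ levels. By Lemma 3(a), the walk defining $p(J)$ contains all of them, as well as the head. By (P), their charge is at most $Lp(J)$. Paid visits therefore receive at most $4L\Lambda$ in total.

Now let $v_1,\dots,v_q$ be the shadowed heads of a spoke of $u$, in order. For each $v_i$, choose a later center $w_i$ of the same phase with $v_i\in B_{w_i}$. These centers are distinct, because $h_u$ is constant on each of their balls and strictly increases along the heads.

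By Lemma 4, the walk $u,v_1,\dots,v_q$ has length at most $4h_u(v_q)\le\rho_u$. Applying (C) to the walk $u,w_1,\dots,w_q$ gives
$$\sum_i\rho_{w_i}\le\rho_u+\tfrac12\sum_i\rho_{w_i}.$$
The level of $w_i$ is at least that of $v_i$, so $c_{v_i}\le\rho_{w_i}/4$. The spoke therefore receives at most $\rho_u/2$. By Lemma 5, shadowed visits receive at most $8\Lambda$ in total. $\square$

### 4.4 Randomized Team Sizes

A reachable site may have its clear visits spread over many phases, and the teams of these phases arrive at different times. We enlarge the teams by random heavy-tailed factors, so that one team is likely to suffice.

For each phase $k$ that has a center, form a tree from two sets of edges:

* for each center $u$ of level at least $k$, the edge of length $\rho_u$ that joined it to $Z$;
* the Prim edges of all sites in blocks above that of level $k$.

These edges connect $o$ to every center of phase $k$. Let $\ell_k\ge1$ be their total length, and put $\ell_k=0$ if phase $k$ has no center. By (4), (5) and Lemma 5,
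$$\sum_k2^k\ell_k\le2\sum_uR_u\rho_u+2^{-L}\sum_vR_v\delta_v\le65\Lambda. \tag{8}$$

---

**Algorithm 2 (Construction of a Gathering)**

**Step 1.** Draw independent integers $M_0,\dots,M_{K-1}\in\{1,\dots,8K\}$ with $\Pr[M_k\ge x]=\min\{1,16L/x\}$ for $x=1,\dots,8K$.

**Step 2.** For each phase $k$ that has a center, send a team of $M_k2^k$ buses around its doubled tree. When the team first reaches a center $u$ of phase $k$, say at time $\tau$, send $M_k$ buses along each spoke of $u$. They visit each head $y$ created from that spoke at time $\tau+4h_u(y)$ and then return to $u$. The team moves on at time $\tau+5\rho_u/4$.

**Step 3.** Let $U$ consist of the centers and all sites $v$ with $M_kn_k(v)\ge R_v$ for some $k$. Serve each site of $U$ at one time when at least $R_v$ buses are there.

**Step 4.** Serve the other sites by round trips along parent edges, as described in Lemma 7.

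---

Define
$$\Phi=\sum_kM_k2^k\ell_k+\sum_{v\notin U}R_vc_v.$$

**Lemma 7.** *For every outcome of Step 1, Algorithm 2 gives a gathering of all sites with cost $O(\Phi)$.*

**Proof.** A center of phase $k$ has at most $2^k$ spokes, so the team is large enough. Lemma 4 shows that the prescribed times can be met.

A center is served when its team arrives. Every other site of $U$ has, for some $k$, its $n_k(v)$ clear visits on spokes of one center. Thus $M_kn_k(v)\ge R_v$ buses reach it at the same time.

A bus of team $k$ has span at most $2\ell_k+5\ell_k/4$, and $\ell_k\ge1$. So the gathering of $U$ costs $O(\Phi)$.

From any site outside $U$, following parents leads to a first point $z\in U\cup\{o\}$. Indeed, a parent is either a center or earlier in the priority order. For each such $z$ and each level $k$, let $F_{z,k}$ consist of $z$ and the sites outside $U$ of level at least $k$ that lead to $z$. Levels never decrease toward $z$, so parent edges make $F_{z,k}$ a tree.

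If $F_{z,k}\setminus\{z\}$ contains a site of level $k$, create $2^k$ jobs at $z$. Each is the same closed walk around the doubled tree. When these jobs start together, they serve all level-$k$ sites of $F_{z,k}\setminus\{z\}$. The total length of all these jobs is at most
$$\sum_k2^{k+1}\sum_{v\notin U,\ k(v)\ge k}c_v\le4\sum_{v\notin U}R_vc_v\le4\Phi.$$

Jobs at $o$ have length at least 2. We give each its own bus, at total cost $O(\Phi)$.

A site $z\in U$ has jobs only for $k\le k(z)$, so it has fewer than $2R_z$ of them. Take a separate copy of the gathering of $U$, fold it by Lemma 1, and duplicate each bus. Proposition 1, with demands $2R_z$, schedules these jobs with $O(\Phi)$ buses. When the jobs are read as walks, each bus has span at most 13 plus the length of its last job. The sites outside $U$ are therefore gathered at cost $O(\Phi)$. $\square$

**Proof of Theorem 2.** Fix a reachable site $v$ and put $\beta_k=n_k(v)/R_v\le1$. The values $\beta_k$ that are at least $1/(8K)$ sum to more than $1/8$. For each of them, $\lceil1/\beta_k\rceil\le\min\{8K,2/\beta_k\}$, so
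$$\Pr[M_kn_k(v)\ge R_v]\ge\min\{1,8L\beta_k\}.$$
By independence, $\Pr[v\notin U]\le e^{-L}\le1/K$.

We also have $\mathbb E[M_k]\le16L(1+\ln 8K)$. Combining (8), Lemma 6 and (5) gives
$$\mathbb E[\Phi]\le65\cdot16L(1+\ln8K)\Lambda+(16L+32)\Lambda+\Lambda=O(L^2\Lambda).$$

The probability that $v\notin U$ is a product over phases. Hence $\mathbb E[\Phi]$ can be computed exactly after fixing any of the $M_k$. The method of conditional expectations [20] finds values with $\Phi=O(L^2\Lambda)$ in deterministic polynomial time.

Apply Lemma 7 to the even blocks and to the odd blocks. Together they give a gathering of cost $O(L^2\Lambda)$. Fold it, add the job lengths by Proposition 1, and fold again. The result uses $O(L^2\Lambda+A)$ buses, and $L=O(\log\log R)$. $\square$

## 5. Joint Route Design and Scheduling

Fix an optimal solution to Problem 1. Let $b_s\ge1$ be the number of its buses that serve school $s$, and put $\lambda_s=\min\{l_s,T/2\}$.

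For a set of routes and $\theta>0$, define
$$N_\theta=\sum_i\min\{1,r_i/\theta\},$$
and let $N_0$ be the number of routes. Write $N^*_\theta(s)$ for this value on the optimal routes of $s$. Then
$$N^*_{\lambda_s}(s)\le3b_s,\qquad\sum_sN^*_T(s)\le2\,OPT. \tag{9}$$

Both bounds follow from (1). After its first route for $s$, a bus operates routes for $s$ of total length at most $\min\{l_s,T\}\le2\lambda_s$. After its first route overall, it operates routes of total length at most $T$.

### 5.1 Route Design

The two quantities in (9) measure a school's peak need for buses and its use of bus time. We approximate both with one set of routes.

**Proposition 2.** *Using only $T$, $Q$ and the data of school $s$, one can compute in polynomial time feasible routes for $s$ with $N_{\lambda_s}\le100\,b_s$ and $N_T\le42\,N^*_T(s)$.*

**Proof.** For given routes, this follows from (9). Otherwise, drop the subscript $s$. For $G\subseteq\mathcal P$, write $\mathrm{rad}(G)=\sum_{p\in G}d_s(p,s)/Q$. Any feasible routes that serve $G$ have total length at least $\mathrm{rad}(G)$, and they connect $G$ to $s$.

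*Splitting a tree.* A tree of length $\tau$ that contains $s$ and $G$ yields feasible routes for $G$ with
$$\text{number of routes}\le |G|/Q+2+4\tau/D,\qquad\text{total length}\le4\tau+\mathrm{rad}(G). \tag{10}$$
To see this, double the tree and shortcut it to a tour of $G\cup\{s\}$ that starts at $s$. Cut the tour after three kinds of students:

* the last student;
* every $Q$-th student, with the offset that minimizes their total ride time to $s$;
* the last student in each successive stretch of length $D/2$, if there is a next student.

Complete each piece by driving directly to $s$. Each piece and each completing trip has length at most $D/2$, so the routes are feasible. The trips of the second kind total at most $\mathrm{rad}(G)$. There are at most $4\tau/D$ cuts of the third kind, and their trips total at most $2\tau$. This proves (10).

*Selecting students.* For $\theta\in\{\lambda,T\}$, we find a set $P_\theta\subseteq\mathcal P$ and a tree of length $\tau_\theta$ containing $P_\theta\cup\{s\}$ such that
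$$\tau_\theta+\mathrm{rad}(P_\theta)\le4\theta N^*_\theta,\qquad|\mathcal P\setminus P_\theta|\le4QN^*_\theta. \tag{11}$$
If $\theta=0$, take $P_\theta=\emptyset$. If $\theta\ge D$, take $P_\theta=\mathcal P$ and a minimum spanning tree of $\mathcal P\cup\{s\}$. Otherwise, approximately minimize
$$\tau_\theta+\mathrm{rad}(P_\theta)+\theta\,|\mathcal P\setminus P_\theta|/Q.$$
Selecting the students on optimal routes shorter than $\theta$ shows that the minimum is at most $2\theta N^*_\theta$. Up to a nonnegative additive constant, this is a rooted prize-collecting Steiner tree problem with penalties $\max\{0,\theta-d_s(p,s)\}/Q$. The 2-approximation of Goemans and Williamson [13] gives (11).

If $\theta<D$, the minimum spanning tree has length at most $DN^*_\theta$, because $r_i\le D\min\{1,r_i/\theta\}$ for each optimal route. By (10) and (11), splitting that tree, or a shorter one, serves any subset of $\mathcal P\setminus P_\theta$ with at most $8N^*_\theta+2$ routes.

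*The routes.* Apply (10) to three groups:

* $G_1=P_\lambda$, with its own tree;
* $G_2=P_T\setminus P_\lambda$, with the shorter of the tree for $P_T$ and the minimum spanning tree;
* $G_3=\mathcal P\setminus(P_\lambda\cup P_T)$, with the minimum spanning tree.

The routes of $G_1$ have total length at most $16\lambda N^*_\lambda\le16TN^*_T$. Those of $G_2$ have total length at most $16TN^*_T$.

If $G_2\cup G_3\neq\emptyset$, then $\lambda<D$, so each of these two groups has at most $8N^*_\lambda+2$ routes. Hence $N_\lambda\le32N^*_\lambda+4\le100b$.

If $G_3\ne\emptyset$, then $T<D$. When $N^*_T\ge1$, the group $G_3$ has at most $10N^*_T$ routes. When $N^*_T<1$, the optimal routes have total length $TN^*_T$, so (10) bounds the total length for $G_3$ by $5TN^*_T$. In both cases, $N_T\le42N^*_T$. $\square$

### 5.2 The Complete Algorithm

We use two published results to compute a cover.

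* **Jain [15].** Given a multigraph with nonnegative edge costs and pairwise edge-connectivity requirements, one can find in polynomial time a feasible subgraph of at most twice the minimum cost.

* **Bang-Jensen, Frank and Jackson [3].** Suppose that in a digraph every vertex other than $o$ has in-degree at least its out-degree. For every $q$, there are $q$ arc-disjoint out-arborescences rooted at $o$, not necessarily spanning, such that each vertex $v$ lies in at least $\min\{q,\kappa(v)\}$ of them. Here $\kappa(v)$ is the maximum number of arc-disjoint $o$–$v$ paths. They can be found in polynomial time (Post and Swamy [19]).

**Proof of Theorem 1.** Compute routes by Proposition 2.

*Forming jobs.* Group the routes of each school $s$ into *duties*. Add routes to the current duty until $\sum2r_i>\lambda_s$, and then begin a new duty. In each duty, the route added last will be driven first, so the other routes satisfy $\sum2r_i\le\lambda_s$.

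Every duty except possibly the last contributes more than $1/2$ to $N_{\lambda_s}$. So there are at most $201b_s$ duties. Turn each duty into a job of length $\min\{1,\sum2r_i/T\}$. Add jobs of length zero until their number $R_s$ is a power of two. By Proposition 2 and (9),
$$R_s\le402\,b_s\le402R_{max},\qquad A\le168\,OPT.$$

Let $n$ be the total number of students and given routes. The sites are the schools, with the metric
$$d(u,v)=\min\{1,\ \mathrm{dist}(u,v)/T+1/n\}\qquad(u\ne v).$$

*Finding a cover.* Each optimal bus defines a walk from $o$ through the schools it serves. By (1), its consecutive arrivals at $u$ and $v$ are at least $\mathrm{dist}(u,v)$ apart. The walks therefore have total length at most $2\,OPT+1$, and $b_s$ of them contain $s$.

Taking 402 copies of each walk gives a multigraph of length $O(OPT)$ with $R_s$ edge-disjoint $o$–$s$ paths for every $s$. Run Jain's algorithm on the complete graph with $q=\max_sR_s$ copies of each edge. It finds a multigraph with the same two properties.

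Replace each of its edges by two opposite arcs, and extract $q$ arborescences by the second result. Each school $s$ lies in at least $R_s$ of them. Double and shortcut each arborescence to a path from $o$, and skip surplus visits. This gives a cover with $\Lambda=O(OPT)$.

*Recovering a solution.* Theorem 2 gives a schedule with times $t'_s\in[0,1/2)$ and $O((\log\log R_{max})^2)\cdot OPT$ buses. Discard the padding jobs, and reverse time by setting
$$t_s=T(1-t'_s)\in(T/2,T].$$

In each duty of $s$, let the last route arrive at $t_s$. Let each route $j$ other than the first arrive $2r_j$ after its predecessor. All arrivals then lie in $[t_s-\lambda_s,t_s]$, which is inside both the window and the horizon. Since $r_j\ge\mathrm{dist}(s,g_j)$, condition (1) holds within duties.

Suppose that, before reversal, a bus performs a job of length $a$ at $u$ and then a job at $v$. Then $a+d(u,v)\le t'_v-t'_u<1/2$, so neither $a$ nor $d(u,v)$ was truncated at 1. After reversal, the bus finishes its duty for $v$ at time $t_v$ and then performs its duty for $u$. The first route $i$ of that duty begins at
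$$e_i-r_i=t_u-aT+r_i\ \ge\ t_v+\mathrm{dist}(v,u)+\mathrm{dist}(u,g_i)\ \ge\ t_v+\mathrm{dist}(v,g_i).$$
So (1) also holds between duties, and the solution is feasible. $\square$

**Corollary 1 (Cost of Simultaneous Arrival).** *In the model of Section 3.1, suppose that all routes are given and all windows have length zero. Let $OPT'$ be the minimum fleet when routes may arrive at any times in $[0,T]$, subject to (1), provided that routes of the same school use different buses. Then*
$$OPT'\le OPT\le O\big((\log\log R_{max})^2\big)\cdot OPT'.$$

**Proof.** Routes that arrive simultaneously use different buses, which gives the first inequality. For the second, note that the proof of Theorem 1 uses the optimal solution only through (9), the walks of its buses, and $b_s\le R_{max}$. All three remain valid for an optimal relaxed solution, in which $b_s$ is the number of routes of $s$. $\square$

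## 6. Discussion

We have shown that route design, school start times and location-dependent transitions can be handled together, within a factor that depends only doubly logarithmically on school size. The algorithm also certifies its own guarantee, since $\Lambda+A=O(OPT)$ is computed along the way.

The result is a worst-case bound with a large constant, which we have not optimized. It does not replace the near-optimality result of [23] for large instances with constant transition times, and we make no claim about empirical performance. The proof needs symmetric travel times, because spokes are traversed in either direction. It also needs unrestricted start times, because schedules are folded.

The main open question is whether a constant ratio is possible in every metric. Our largest loss comes from sites whose clear visits are spread over many phases. A way to coordinate the teams of different phases would reduce this loss. Conversely, a superconstant lower bound in Theorem 2 would show that covers are too weak a relaxation for a constant ratio. Extensions to asymmetric travel times, to stop selection (see [18]), and to the other forms of synchronization surveyed in [8, 21] or [16] are further directions.
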